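# Singular Arcs Separate Branch-and-Bound from Time-Domain Decomposition in Mixed-Integer Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study direct discretizations, with $N$ steps of length $h$, of smooth optimal control problems with finitely many modes, a fixed initial state, and a free terminal state. Suppose that every relaxed minimizer has a nondegenerate singular arc of order at most $q$ on which the control is fractional. We prove that every branch-and-bound method that branches on convex sets of controls and takes its bounds from the relaxed problem needs $e^{cN}$ leaves to reach the tolerance $ch^{2q}$. This covers first-order arcs between two modes of any nonlinear system and arcs of every order in linear tracking problems. For linear-quadratic tracking with one binary control, subexponential trees exist if and only if the continuous-time integer problem has a solution. If the arc fills the horizon and the objective is a running cost with quadratic growth, subexponential trees close no fixed fraction of the integrality gap. A time-domain decomposition that is given the relaxed solution then closes all but an arbitrarily small fraction with $O(N)$ operations.

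*Key words and phrases.* Mixed-integer optimal control, Branch-and-bound, Singular arcs, Time-domain decomposition, Complexity.

## 1. Problem Statement and Optimality Certificates

The object of this paper is the problem

$$\min\ \varphi(x(T))\quad\text{s.t.}\quad \dot x=f_{u(t)}(x),\quad x(0)=x_0,\quad u(t)\in U\ \text{ a.e. in }[0,T].\tag{1}$$

Here, $U$ is a finite set of modes, and $f_j:\mathbb R^n\to\mathbb R^n$ and $\varphi:\mathbb R^n\to\mathbb R$ are of class $C^\infty$. Running costs and smooth time dependence are included by means of additional states.

A *relaxed control* is a measurable function $\alpha$ with values in the standard simplex $\Delta\subset\mathbb R^U$. Its state solves $\dot x=\sum_j\alpha_jf_j(x)$, and its cost is $J(\alpha)$. We assume that all these states exist on $[0,T]$ and stay in one compact set, outside of which the data may be cut off. The co-state and the switching functions are given by

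$$\dot\lambda=-\sum_j\alpha_jf_j'(x)^\top\lambda,\qquad \lambda(T)=-\nabla\varphi(x(T)),\qquad \sigma^\alpha_j=\langle\lambda,f_j(x)\rangle .$$

We use the following standard facts; see, e.g., [19]. The relaxed controls form a weak\* compact set, and weak\* convergence implies uniform convergence of $x$ and $\lambda$. Hence, $J$ attains its minimum $\bar J$. The functions $\sigma^\alpha$ are uniformly Lipschitz continuous, and

$$\|\sigma^\beta-\sigma^\alpha\|_\infty\le C\|\beta-\alpha\|_1,\qquad J(\beta)-J(\alpha)=-\int_0^T\langle\sigma^\alpha,\beta-\alpha\rangle\,dt+O(\|\beta-\alpha\|_1^2).\tag{2}$$

In particular, a relaxed minimizer $\bar\alpha$ only uses modes that maximize $\bar\sigma_j(t)$. Bars always refer to such a minimizer, and $c,C$ denote positive constants that do not depend on the grid.

Now divide $[0,T]$ into $N$ cells of length $h=T/N$. The relaxed controls that are constant on each cell form the polytope $\Delta^N$. Its vertices are the *integer controls*, and $J_N$ is their least cost. Sum-up rounding [18] shows that $J_N\to\bar J$.

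**Definition 1.** *For $L\le J_N$, let $\mathcal T_N(L)$ be the least number of convex subsets of $\Delta^N$ that cover all vertices and on each of which $J\ge L$.*

The leaves of a branch-and-bound tree that proves $J_N\ge L$ form such a cover. This is true for arbitrary disjunctions in the controls, for arbitrary cutting planes in the controls, and for node relaxations that are solved to global optimality. For linear dynamics, branching on states is included. Not included are reformulations that increase $J$ at fractional controls and branching on states that depend nonlinearly on the control.

Branch-and-bound has been applied to direct discretizations, e.g., in [8]. Its observed cost is a main motivation for rounding methods [2, 18] and for the time-domain decomposition of Hante, Krug, and Schmidt [11]. The experiments in [11] show a marked contrast. A global solver handles one problem with 100 cells in a fraction of a second, but it does not finish Fuller's problem with 50 cells in 1000 seconds. This raises the question of which control problems need to be decomposed, and whether decomposition provably helps.

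Lower bounds for branch-and-bound go back to Jeroslow [15]. For general disjunctions, they are known for the cross-polytope and for several combinatorial families [3, 5, 9], and for outer approximation an example is given in [12]. The closest result that we know is due to Dey and Shah [6]. They construct lot-sizing instances that need exponential trees although dynamic programming solves them in polynomial time. These works design their instances. In our setting, the control problem is given and its optimal integer controls are unknown.

Our main result, Theorem 1, states that nondegenerate singular arcs in the sense of Definition 3 always force exponential trees. Theorem 2 turns this into a necessary and sufficient condition for two classes of binary problems. Theorems 3 and 4 compare branch-and-bound with a decomposition method for problems that are singular on the entire horizon. This method exchanges integer data at the interfaces. It is not the iteration of [11], about whose convergence we make no claim.

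Section 2 introduces singular arcs, and Section 3 constructs integer controls that meet transmission conditions exactly. Section 4 analyzes branch-and-bound, and Section 5 treats the decomposition. Section 6 returns to two examples from [11], and Section 7 concludes.

## 2. Singular Arcs and Lifted Systems

We use a version of Goh's transformation [10]. Given $q\ge1$, the *jet* of a function $\xi$ is $(\xi,\dot\xi,\dots,\xi^{(q-1)})$.

**Definition 2.** *Let $U_0\subseteq U$, and let $V=\{v_j:j\in U_0\}\subset\mathbb R^d$, $d\ge1$, consist of distinct points whose differences generate the group $\mathbb Z^d$. A lift of order $q$ on $[a,b]$ is a pair of smooth maps $F,\Pi$ with the following property. If $\alpha$ uses only modes from $U_0$ on $[a,b]$, then the solution of*

$$\xi^{(q)}=v:=\sum_{j\in U_0}\alpha_jv_j,\qquad\dot\eta=F(\xi,\eta),\qquad s(a)=0,\quad\eta(a)=x(a),$$

*where $s$ is the jet of $\xi$, exists on $[a,b]$, is bounded independently of $\alpha$, and satisfies $x=\Pi(s,\eta)$.*

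For a lift, we define

$$\dot\mu=-F_\eta^\top\mu,\qquad\mu(b)=-\Pi_\eta^\top\lambda(b),\qquad H(\xi,\eta,\mu)=\langle\mu,F(\xi,\eta)\rangle,\qquad\kappa=H_{\xi\xi}.$$

**Example 1.** Any two modes $0,1$ of any system have a lift of order one with $V=\{0,1\}$. Let $\Pi(\xi,\cdot)$ be the time-$\xi$ flow of $g=f_1-f_0$, and set $F=\Pi_\eta^{-1}f_0(\Pi)$. Then $\mu=-\Pi_\eta^\top\lambda$ on $[a,b]$ and $\kappa=-\langle\lambda,[g,[g,f_0]](x)\rangle$. Thus, $\kappa>0$ is the strengthened Kelley condition.

**Example 2.** Consider $\dot x=Ax+Bv+b_0$ with $v\in V$ and the running cost $|Ox-y_{\mathrm d}(t)|^2$. Assume $OA^iB=0$ for $i<q-1$, and put $D=OA^{q-1}B$. Then

$$x=\eta+\sum_{i=0}^{q-1}A^iB\xi^{(q-1-i)},\qquad\dot\eta=A\eta+A^qB\xi+b_0,\qquad Ox=O\eta+D\xi .$$

After appending time and the accumulated cost to $\eta$, we obtain a lift of order $q$ with $\kappa=2D^\top D$.

**Definition 3.** *A relaxed minimizer is singular of order $q$ if there is a lift of order $q$ on some interval $[a,b]$ such that*

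1. *no mode outside $U_0$ maximizes $\bar\sigma_j(t)$ at any $t\in[a,b]$, and*
2. *the set $E$ of all $t\in[a,b]$ with $\bar v(t)\in(\operatorname{int}\operatorname{conv}V)\setminus V$ and $\bar\kappa(t)\succ0$ has positive measure.*

The set $E$ need not be an interval. Nothing is assumed about the rest of the trajectory, which may chatter.

**Lemma 1.** *Let $\alpha$ and $\beta$ agree outside $[a,b]$, use only modes from $U_0$ on $[a,b]$, and have the same jet $s(b)$. With $\xi,\eta,\mu$ belonging to $\alpha$ and $\zeta=\xi^\beta-\xi$, we have, uniformly in $\alpha$ and $\beta$,*

$$J(\beta)-J(\alpha)=\int_a^b H(\xi+\zeta,\eta,\mu)-H(\xi,\eta,\mu)\,dt+O(\|\zeta\|_1^2).$$

*Proof.* By Gronwall's inequality, $e=\eta^\beta-\eta$ satisfies $\|e\|_\infty\le C\|\zeta\|_1$. For a fixed control on $[b,T]$, the cost is a function of $x(b)$ with gradient $-\lambda(b)$ and uniformly bounded second derivatives. Hence, $J(\beta)-J(\alpha)=\langle\mu(b),e(b)\rangle+O(|e(b)|^2)$. Moreover,

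$$\tfrac{d}{dt}\langle\mu,e\rangle=H(\xi+\zeta,\eta+e,\mu)-H(\xi,\eta,\mu)-H_\eta(\xi,\eta,\mu)e.\tag{3}$$

This differs from the integrand in the claim by $O(|\zeta||e|+|e|^2)$. □

**Lemma 2.** *Let a relaxed minimizer use only modes from $U_0$ on $[a,b]$. Then $H_\xi(\bar\xi,\bar\eta,\bar\mu)=0$ almost everywhere on $\{t:\bar v(t)\in\operatorname{int}\operatorname{conv}V\}$.*

*Proof.* The derivative of the cost in a direction $\delta v$ is $\int_a^b\bar H_\xi\,\delta\xi\,dt$ plus a linear function of $\delta s(b)$. Integration by parts turns it into $\int_a^b\psi\,\delta v\,dt$ with $\psi^{(q)}=(-1)^q\bar H_\xi$. By optimality, $\psi=0$ almost everywhere on the stated set. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Applying this $q$ times proves the claim. □

## 3. Integer Controls with Exact Transmission Conditions

In this section, cells have length one. A *word* of length $M$ in a set $S\subseteq\mathbb R^d$ is an element of $S^M$, which we identify with a step function on $[0,M]$. Two words $p,z$ *match* if

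$$\sum_{k=1}^MP(k)(p_k-z_k)=0\quad\text{for all polynomials $P$ of degree less than $q$.}$$

Integration over unit cells maps these polynomials bijectively onto themselves. Hence, two words match if and only if, used as $q$th derivatives, they lead from a common initial jet to the same terminal jet.

Let $K_\vartheta$ be the set of points whose closed $\vartheta$-ball lies in $\operatorname{conv}V$. The next proof uses the Fourier method for local limit theorems, as in [7, 16].

**Lemma 3.** *Let $\vartheta>0$, and let $M$ be sufficiently large in terms of $\vartheta$, $V$, and $q$. Suppose that $p\in K_\vartheta^M$ matches some word in $V+\mathbb Z^d$. Then*

1. *$p$ matches a word $z\in V^M$ with $|\sum_{k\le l}(z_k-p_k)|\le M^{2/3}$ for all $l$, and*
2. *$p$ is a convex combination of words in $V$ that match it.*

*Proof.* Choose independent random variables $X_k\in V$ with $\mathbb EX_k=p_k$ that take each value with probability at least $c=c(\vartheta,V)$. Let $\mathcal E$ be the event that $X$ matches $p$. Let $\mathcal P$ be the space of $\mathbb R^d$-valued polynomials of degree less than $q$, with coordinates given by the basis $\binom kj$. The integer-valued polynomials form its integer lattice $\mathcal P_{\mathbb Z}$.

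Since $p$ matches a word in $V+\mathbb Z^d$, the map $P\mapsto\exp(2\pi i\sum_kP(k)\cdot(X_k-p_k))$ is a character of $\mathcal P/\mathcal P_{\mathbb Z}$. It is trivial exactly on the event $\mathcal E$. Therefore,

$$\mathbb P(\mathcal E)=\int_{\mathcal P/\mathcal P_{\mathbb Z}}\prod_{k=1}^M\chi_k(P(k))\,dP,\qquad\chi_k(y)=\mathbb E\,e^{2\pi i\,y\cdot(X_k-p_k)}.\tag{4}$$

The differences of $V$ generate $\mathbb Z^d$, so $|\chi_k(y)|\le\exp(-c\operatorname{dist}(y,\mathbb Z^d)^2)$.

Let $\mathcal M=\{Q\in\mathcal P:\sum_k|Q(k)|^2\le\log^2M\}$. On $L\ge q$ consecutive integers, the maximum of $|Q|$ is at most $CL^{-1/2}$ times its $\ell^2$-norm. Thus, $\max_k|Q(k)|\le CM^{-1/2}\log M$ on $\mathcal M$, and $\mathcal M$ embeds into the torus. We claim that

$$\sum_k\operatorname{dist}(P(k),\mathbb Z^d)^2\le\log^2M\quad\Longrightarrow\quad P\in\mathcal M+\mathcal P_{\mathbb Z}.$$

Let $e_k$ be $P(k)$ minus a nearest integer vector. At most $4^q\log^2M$ indices satisfy $|e_k|\ge2^{-q}$. So there is a run of at least $cM/\log^2M$ consecutive indices with $|e_k|<2^{-q}$. On this run, the $q$th differences of $e$ are integer vectors of norm less than one, and hence they vanish. Consequently, $e$ agrees there with some $Q\in\mathcal P$, and $P-Q\in\mathcal P_{\mathbb Z}$. On the run, $|Q|\le CM^{-1/2}\log^2M$. Polynomial extrapolation gives $|Q|\le CM^{-1/2}\log^{2q}M<1/2$ on $[1,M]$. Hence, $Q(k)=e_k$ for all $k$, which proves the claim.

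The complement of $\mathcal M$ therefore contributes at most $\exp(-c\log^2M)$ to (4). On $\mathcal M$, we have $\sum_k|Q(k)|^3=o(1)$ and thus

$$\prod_k\chi_k(Q(k))=(1+o(1))\exp\Big(-2\pi^2\sum_k\operatorname{Var}(Q(k)\cdot X_k)\Big).$$

The integral $A_M$ of the last exponential over $\mathcal M$ is at least $M^{-C}$, because the exponent is bounded on a coordinate cube of side length $M^{-C'}$. It follows that $\mathbb P(\mathcal E)=(1+o(1))A_M$. By Hoeffding's inequality, the probability that some partial sum of $X-p$ exceeds $M^{2/3}$ in norm is at most $CM\exp(-cM^{1/3})$. This proves the first statement.

To compute $\mathbb E[(X_k-p_k)\mathbf 1_{\mathcal E}]$, replace $\chi_k(y)$ in (4) by

$$\mathbb E\big[(X_k-p_k)e^{2\pi i\,y\cdot(X_k-p_k)}\big]=O(\min\{1,|y|\}).$$

The same estimates show that the result is $o(A_M)$. Hence, $\max_k|\mathbb E[X_k\mid\mathcal E]-p_k|=o(1)$, uniformly in $p$.

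Let $\mathcal L$ be the affine space of real words that match $p$, with the norm $\max_k|\cdot|$, and let $\mathcal C=\operatorname{conv}(\mathcal L\cap V^M)$. Apply the last estimate with $\vartheta/2$ in place of $\vartheta$. It shows that every point of $\mathcal L$ within distance $\vartheta/2$ of $p$ is within distance $\vartheta/4$ of $\mathcal C$. If $p\notin\mathcal C$, a linear functional of norm one separates $p$ from $\mathcal C$ in $\mathcal L$. Moving $p$ by $\vartheta/2$ in a direction in which this norm is attained gives a point at distance at least $\vartheta/2$ from $\mathcal C$, a contradiction. □

We measure the *size* of a jet by

$$R_W(\tau)=\max_{0\le j<q}|W^{(j)}(\tau)|^{1/(q-j)}.$$

Let $W^{(q)}=z-v^\circ$ on $[0,M]$ for a word $z$ and a given function $v^\circ$. A *variation* of $W$ is a function $\tilde W$ with the same jets at $0$ and $M$ for which $\tilde W^{(q)}+v^\circ$ is a word in $\operatorname{conv}V$. The variation is *integer* if this is a word in $V$.

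**Lemma 4.** *For $\vartheta>0$, there is $B_0\ge q$ with the following property. Let $z$ be a word in $V+\mathbb Z^d$, let $\|v^\circ-v_*\|_\infty\le\varepsilon\le1$ for some $v_*\in K_{2\vartheta}$, and let*

$$\rho\ge1+\max\{R_W(0),R_W(M)\}+\varepsilon^{1/q}M,\qquad M\ge B_0\rho .$$

*Then there are an integer variation $W_1$ and a random integer variation $W_2$ of $W$ with*

$$\int_0^M|W_1|^2\le B_0\big(\rho^{2q+1}+(\varepsilon^2+M^{-2/3})M^{2q+1}\big),\tag{5}$$

$$\int_0^M|\mathbb EW_2|^2\le B_0\big(\rho^{2q+1}+\varepsilon^2M^{2q+1}\big).\tag{6}$$

*Proof.* Let $Z^{(q)}=v^\circ-v_*$ with zero initial jet. Then $|Z^{(j)}|\le\varepsilon M^{q-j}$, so both end jets of $W+Z$ have size at most $\rho$.

Distinct words of length $q$ do not match. Hence, every jet can be steered to zero by a real word of length $q$ that depends linearly on the jet. Under the stretching $Y(\tau)=l^qY_1(\tau/l)$ with an integer $l\ge\rho$, a jet of $Y$ of size at most $\rho$ corresponds to a jet of $Y_1$ with entries at most $\rho/l$. We take $l=\lceil C\rho\rceil$ with $C=C(\vartheta,q)$ large and do this from both ends. For large $B_0$, we obtain a function $Y$ with the end jets of $W+Z$ that vanishes on $[ql,M-ql]$. Its $q$th derivative is a word of norm at most $\vartheta$, and $\int|Y|^2\le C\rho^{2q+1}$.

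The function $Y-Z$ has the end jets of $W$. Its $q$th derivative is $p-v^\circ$ with $p=v_*+Y^{(q)}\in K_\vartheta^M$, so $p$ matches $z$. The second part of Lemma 3 gives $W_2$ with $\mathbb EW_2=Y-Z$. The first part gives $W_1$ with $|W_1-(Y-Z)|\le M^{q-1/3}$. □

We also need a bound in the opposite direction. If $W^{(q)}$ is within $\varepsilon$ of a constant vector $y$ on a cell, then $W$ is within $\varepsilon$ of a polynomial with leading term $y\tau^q/q!$. Therefore,

$$\|W\|_{L^2(\text{cell})}\ge c_q|y|-\varepsilon\tag{7}$$

with $c_q>0$. The last tool is a standard entropy estimate; cf. [14].

**Lemma 5.** *Let $Y_1,\dots,Y_K$ be independent, finitely valued random vectors with $\|Y_k\|\le b_1$, and let $\mathcal E$ be an event of positive probability. Then*

$$\sum_k\|\mathbb E[Y_k\mid\mathcal E]-\mathbb EY_k\|^2\le2b_1^2\log(1/\mathbb P(\mathcal E)).$$

*Proof.* The conditional law has relative entropy at most $\log(1/\mathbb P(\mathcal E))$. By independence, this bounds the sum of the relative entropies of its marginals. Now apply Pinsker's inequality to each marginal. □

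## 4. Complexity Analysis for Branch-and-Bound

We first describe an optimal integer control near a singular time.

**Definition 4.** *Fix $v_*\in(\operatorname{int}\operatorname{conv}V)\setminus V$ and $\Gamma\ge1$. An $\varepsilon$-model of length $\nu$ consists of a function $W$ on $[0,\nu]$ and a real function $G$ on its variations such that*

1. *$W^{(q)}=z-v^\circ$ with $z\in V^\nu$ and $\|v^\circ-v_*\|_\infty\le\varepsilon$, and $R_W\le\varepsilon\nu$,*
2. *$G\ge0$ on integer variations, and*
3. *$G(\tilde W)\le\int_\Omega\big(\Gamma|\tilde W|^2-|W|^2\big)$ whenever $\tilde W=W$ outside a measurable set $\Omega$.*

**Lemma 6.** *Let a sequence of optimal integer controls $u^N$ converge weak\* to a minimizer that is singular of order $q$. Then there are $v_*$, $\Gamma$, and $c_1>0$ with the following property. For every $\varepsilon>0$, there is $r>0$ such that, for large $N$, some $\nu\ge r/h$ consecutive cells of $u^N$ carry an $\varepsilon$-model with*

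$$J(\beta)-J_N=c_1h^{2q+1}G(\tilde W).\tag{8}$$

*Here, $\beta$ is any control that equals $u^N$ outside these cells and realizes the word of $\tilde W$ on them with modes from $U_0$.*

*Proof.* For large $N$, the control $u^N$ uses only modes from $U_0$ on $[a,b]$. Otherwise, by (2) and Definition 3, changing one cell would reduce its cost by at least $ch-Ch^2>0$. Thus, the lifted variables $(s,\eta,\mu)$ of $u^N$ are defined, and they converge uniformly to $(\bar s,\bar\eta,\bar\mu)$.

By Lemma 2, there is a density point $t_1\in E\cap(a,b)$ with $\bar H_\xi(t_1)=0$. Since $\bar\kappa(t_1)\succ0$, the equation $H_\xi=0$ has a locally unique smooth solution $\xi=\Xi(\eta,\mu)$. Near $t_1$, put

$$w=\xi-\Xi(\eta,\mu),\qquad v^\circ=\tfrac{d^q}{dt^q}\,\Xi(\eta,\mu).$$

The derivative of $(\eta,\mu)$ is a smooth function of $(\xi,\eta,\mu)$. So the first $q$ time derivatives of $\Xi(\eta,\mu)$ are smooth functions of $(s,\eta,\mu)$. Consequently, $w\to\bar w$ in $C^{q-1}$, and $v^\circ$ converges uniformly to the continuous function $\bar v^\circ$.

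Almost everywhere on $E$ near $t_1$, the function $\bar w$ vanishes, and so do its first $q$ derivatives. Let $t_0\in E$ be a density point at which this holds, and put $v_*=\bar v(t_0)=\bar v^\circ(t_0)$. As $r\to0$, every point of $I_r=[t_0-r,t_0+r]$ is within $o(r)$ of a point at which the jet of $\bar w$ vanishes. Since $\bar w^{(q)}$ is bounded, Taylor's formula gives $\sup_{I_r}R_{\bar w}=o(r)$. For small $r$ and then large $N$, we thus have $R_w\le\varepsilon r$ and $|v^\circ-v_*|\le\varepsilon$ on $I_r$.

Let $[t_2,t_2+\nu h]$ be the union of the cells in $I_r$. Set $W(\tau)=h^{-q}w(t_2+h\tau)$, and rescale time in $v^\circ$ accordingly. Then $R_W=R_w/h$, and the first property follows.

Let $k_-$ and $k_+$ be the extreme eigenvalues of $\bar\kappa(t_0)$. A variation $\tilde W$ corresponds to a function $\tilde w=w+\zeta$ with $|\zeta|\le Cr^q$. For small $r$ and large $N$, Taylor expansion at $\Xi$ yields

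$$H(\Xi+\tilde w,\eta,\mu)-H(\Xi+w,\eta,\mu)\le\tfrac23k_+|\tilde w|^2-\tfrac13k_-|w|^2 .$$

If $\zeta$ vanishes outside a set $\Omega'\subseteq I_r$, then $\|\zeta\|_1^2\le4r\int_{\Omega'}(|w|^2+|\tilde w|^2)$. For small $r$, Lemma 1 therefore gives

$$J(\beta)-J_N\le\int_{\Omega'}k_+|\tilde w|^2-\tfrac14k_-|w|^2\,dt .$$

By Definition 2, $J(\beta)$ depends only on $\tilde W$. So (8) defines $G$, and the third property holds with $c_1=k_-/4$ and $\Gamma=4k_+/k_-$. The second property is the optimality of $u^N$. □

From now on, fix $\vartheta>0$ such that the closed $2\vartheta$-ball around $v_*$ lies in $\operatorname{conv}V\setminus V$. The next lemma improves the bound $R_W\le\varepsilon\nu$ to a constant. Its proof uses the doubling argument of [17].

**Lemma 7.** *There are $\varepsilon_0,R_0>0$, depending only on $V,q,v_*,\Gamma$, such that every $\varepsilon_0$-model satisfies $R_W\le R_0$ on $[\nu/3,2\nu/3]$.*

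*Proof.* On every window of $M$ cells to which Lemma 4 applies, Definition 4 and (5) imply

$$\int_{\text{window}}|W|^2\le\Gamma B_0\big(\rho^{2q+1}+(\varepsilon^2+M^{-2/3})M^{2q+1}\big).\tag{9}$$

Suppose that the lemma is false. Then, for every $k\ge7$, there is a $k^{-2}$-model with $R_W(\tau)\ge k$ at some $\tau$ in its middle third. As long as there is a point within distance $kR_W(\tau)$ of $\tau$ at which $R_W$ exceeds $2R_W(\tau)$, move $\tau$ to that point. Since $R_W\le\nu/k^2$, this process stops, and the radii considered sum to at most $2\nu/k<\nu/3$. We obtain $\tau_k$ with $R_k:=R_W(\tau_k)\ge k$ and $R_W\le2R_k$ on $[\tau_k-kR_k,\tau_k+kR_k]\subset[0,\nu]$.

The functions $t\mapsto R_k^{-q}W(\tau_k+R_kt)$ have uniformly bounded derivatives up to order $q$ on $[-k,k]$. A subsequence converges in $C^{q-1}_{\mathrm{loc}}(\mathbb R)$ to a function $Y$ with bounded $q$th derivative, $R_Y\le2$, and $R_Y(0)=1$.

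Fix $t\ge2B_0$, and apply (9) between the integers closest to $\tau_k\pm tR_k$, with the least admissible $\rho$. We have $M/R_k\to2t$ and $\rho/R_k\to\max R_Y(\pm t)\le2$, so $M\ge B_0\rho$ for large $k$. Dividing by $R_k^{2q+1}$ and passing to the limit gives

$$\int_{-t}^t|Y|^2\le\Gamma B_0\max\{R_Y(-t),R_Y(t)\}^{2q+1}.$$

Thus, $Y\in L^2(\mathbb R)$. The translates of $Y$ are precompact in $C^{q-1}_{\mathrm{loc}}$, so $R_Y(\pm t)\to0$ as $t\to\infty$. The same inequality now gives $Y=0$, which contradicts $R_Y(0)=1$. □

**Theorem 1.** *Suppose that every relaxed minimizer of (1) is singular of some order at most $q$. Then there is $c>0$ such that, for all large $N$,*

$$\mathcal T_N\big(J_N-ch^{2q}\big)\ge e^{cN}.$$

*Proof.* Otherwise, there is a sequence of grids with covers of size $\mathcal T=e^{o(N)}$ at levels $J_N-o(h^{2q})$. Along a subsequence, optimal integer controls converge weak\* to a relaxed minimizer. Decreasing $q$ if necessary, we may assume that its order is $q$. Let $v_*,\Gamma,c_1$ be as in Lemma 6.

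Put $\rho=R_0+2$, $C_2=B_0(\rho^{2q+1}+1)$, and $c_2=(c_q\vartheta)^2$. First choose an integer $M\ge B_0\rho$ with $c_2M\ge2\Gamma C_2+2$. Then choose $\varepsilon\le\min\{\varepsilon_0,c_q\vartheta\}$ with $\varepsilon^{1/q}M\le1$ and $\varepsilon^2M^{2q+1}\le1$, and take the $\varepsilon$-models from Lemma 6.

For large $N$, the middle third of the model contains $K\ge\nu/(4M)\ge r/(4Mh)$ non-overlapping windows of $M$ cells. By (7), each window satisfies $\int|W|^2\ge c_2M$. By Lemmas 7 and 4, the $k$th window has a random integer variation $W_k$ with $\int|\mathbb EW_k|^2\le C_2$. All its realizations have $L^2$-norm at most some constant $b_1$ that does not depend on $N$.

Choose these variations independently. Since they preserve the end jets, they combine to a random integer control. This control lies in one of the sets of the cover with probability at least $1/\mathcal T$. Let $\beta$ be its conditional mean on this event. By convexity, $\beta$ belongs to the same set, so $J(\beta)\ge J_N-o(h^{2q})$.

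The variation $\tilde W$ that belongs to $\beta$ is the conditional mean of the random variation. On the union $\Omega$ of the windows, Lemma 5 gives $\int_\Omega|\tilde W|^2\le2C_2K+4b_1^2\log\mathcal T$. Hence, for large $N$,

$$G(\tilde W)\le2\Gamma C_2K+4\Gamma b_1^2\log\mathcal T-c_2MK\le-2K+o(N)\le-K .$$

By (8), $J(\beta)\le J_N-c_1rh^{2q}/(4M)$, which is a contradiction. □

**Remark 1.** Since $\mathcal T_N\le|U|^N$, the exponent has the right order. After halving $c$, the theorem also holds for any numerical integrator whose error in $J$ is uniformly $o(h^{2q})$.

We now turn to problems without a fractional arc. The next statement counts nodes whose relaxations are solved globally.

**Proposition 1.** *Suppose that the relaxed minimizer $\bar\alpha$ is unique and takes its values in the vertices of $\Delta$.*

1. *Branching on the cells in chronological order gives $\mathcal T_N(J_N)=e^{o(N)}$.*
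2. *Suppose also that $J(\alpha)-\bar J\ge c\|\alpha-\bar\alpha\|_1^2$ for all $\alpha$, and that the two largest entries of $\bar\sigma(t)$ differ by at least $c\operatorname{dist}(t,S)$ for a finite set $S\neq\emptyset$. Then best-first branching on arbitrary fractional variables needs $O(1)$ nodes.*

*Proof.* The function $\|\alpha-\bar\alpha\|_1=2\int(1-\langle\alpha,\bar\alpha\rangle)\,dt$ is weak\* continuous. Its supremum $\delta_N$ over $\{J\le J_N\}$ therefore tends to zero. A chronological node fixes the first few cells, and it is branched only if it contains some $\alpha$ with $J(\alpha)<J_N$. In this case, $\|\alpha-u^N\|_1\le2\delta_N$ for a fixed optimal integer control $u^N$. So the fixed cells differ from $u^N$ in at most $\delta_N/h=o(N)$ places. There are $e^{o(N)}$ such nodes.

In the second case, $\bar\alpha$ switches only in $S$. Moving its switches to the grid gives $J_N\le\bar J+Ch^2$ by (2). Best-first search branches only nodes of value at most $J_N$. The minimizer $\alpha$ of such a node satisfies $\|\alpha-\bar\alpha\|_1\le Ch$ and hence $\|\sigma^\alpha-\bar\sigma\|_\infty\le Ch$. On every cell farther than $C'h$ from $S$, one mode is then the strict maximizer of $\sigma^\alpha$. If no variable of this cell has been fixed, (2) forces $\alpha$ to equal this mode there. By induction over the tree, only the $O(1)$ variables near $S$ are ever branched on. □

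**Theorem 2.** *Let $U=\{0,1\}$, and suppose that one of the following conditions holds.*

- *(a) The relaxed minimizer is unique and satisfies the strengthened Kelley condition at almost every time at which it is fractional.*
- *(b) The problem is that of Example 2 with $V=\{0,1\}$, a smooth target, a smooth convex terminal cost, and $OA^iB\ne0$ for some $i$.*

*If (1) has an optimal solution, then $\mathcal T_N(J_N)=e^{o(N)}$. Otherwise, $\mathcal T_N(J_N)=e^{\Theta(N)}$.*

*Proof.* In case (b), let $q$ be the least index with $D\neq0$. Then $\kappa>0$. By Gronwall's inequality, the output $O\eta+D\xi$ determines $\xi$. So $J$ is strictly convex, and the relaxed minimizer is unique in this case as well. Since $J_N\to\bar J$, Problem (1) has a solution if and only if this minimizer is binary almost everywhere. If it is, Proposition 1 applies. If it is not, it is singular by Example 1 or 2, and Theorem 1 applies. □

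## 5. Time-Domain Decomposition with Integer Interface Data

The proof of Theorem 1 exploits that a tree treats independent choices on different windows jointly. A decomposition can merge controls that arrive at an interface with similar data. The simplest instance of this is classical dynamic programming; cf. [1].

**Proposition 2.** *For $\delta\in(0,1]$, an integer control of cost at most $J_N+\delta$ can be found with $O(N(N/\delta)^n)$ simulations of a single cell.*

*Proof.* Proceed forward in time. At each grid point, keep one reached state in each box of side length $c\delta/N$, and extend it by every mode. By Gronwall's inequality, some kept trajectory stays within $Cc\delta$ of an optimal one. □

For every fixed problem in Theorem 1, the tolerance $ch^{2q}$ is thus reached with polynomial effort, although the exponent depends on $n$. A much stronger comparison is possible if the arc fills the horizon.

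**Assumption 1.** There is a lift of order $q$ on $[0,T]$ with $U_0=U$, and $\varphi(\Pi(s,\eta))=\Phi(\eta)$ does not depend on $s$. For some relaxed minimizer, $\bar v$ is continuous, takes values in $\operatorname{int}\operatorname{conv}V$, and is not always in $V$. Moreover, $\bar\kappa\succ0$ on $[0,T]$, and $J(\alpha)-\bar J\ge c\|\xi-\bar\xi\|_2^2$ for all $\alpha$.

For instance, this holds in Example 2 if $D$ is injective, there is no terminal cost, and $y_{\mathrm d}$ is the output of a smooth control $\bar v$ of this kind. The growth condition then follows from Gronwall's inequality.

Assumption 1 is in force for the rest of this section. We write $w=\xi-\bar\xi$ and

$$\ell(t,w)=H(\bar\xi+w,\bar\eta,\bar\mu)-H(\bar\xi,\bar\eta,\bar\mu),\qquad\Lambda(w)=\int_0^T\ell(t,w(t))\,dt .$$

By Lemma 2, $|\ell|\le C|w|^2$, and $\ell\ge0$ for small $|w|$. The functional $\Lambda$ decouples in time. The rest of the objective is controlled by primitives.

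**Lemma 8.** *Write $J-\bar J=\Lambda(w)+S(w)$. If two controls satisfy $\|w\|_2,\|\tilde w\|_2\le r\le1$, then*

$$|S(w)-S(\tilde w)|\le Cr\Big(r^2+\max_t\Big|\int_0^t(w-\tilde w)\Big|\Big).$$

*In particular, $J-\bar J\le Cr^2$.*

*Proof.* Let $\dot e_w=\bar F_\eta e_w+\bar F_\xi w$ with $e_w(0)=0$. Then $\|e_w\|_{W^{1,1}}\le Cr$, and $\eta-\bar\eta=e_w+O(r^2)$ uniformly. Expanding (3) and $\Phi$ gives

$$S(w)=\int_0^Tw^\top\bar H_{\xi\eta}e_w+\tfrac12e_w^\top\bar H_{\eta\eta}e_w\,dt+\tfrac12e_w(T)^\top\bar\Phi''e_w(T)+O(r^3).$$

All coefficients are Lipschitz continuous in $t$. Let $m$ be the maximum in the claim. Integration by parts yields $\|e_w-e_{\tilde w}\|_\infty\le Cm$ and $|\int(w-\tilde w)^\top\bar H_{\xi\eta}e_w|\le Crm$. The estimate follows, and $\tilde w=0$ gives the last statement. □

We now rescale by $W(\tau)=h^{-q}w(h\tau)$, so that $W^{(q)}=v-\bar v(h\tau)$ on $[0,N]$ and $\|w\|_2^2=h^{2q+1}\int|W|^2$. A *lattice jet* at an integer $k$ is a jet of $W$ that is reached from zero by a word in $V+\mathbb Z^d$.

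For $k\ge q$, the moments $\sum_{i=1}^kz_i\binom{k-i}{j}$, $j<q$, of integer words $z$ fill $\mathbb Z^{dq}$, because the last $q$ columns of this system are unimodular. Hence, the lattice jets at $k\ge q$ form a coset of a fixed lattice of full rank. For $k<q$, they lie in such a coset. This has three consequences:

- At each $k\ge q$, there is a lattice jet of size at most a constant $C_0$.
- The number of lattice jets of bounded size is bounded uniformly in $k$ and $N$.
- Any two lattice jets that are at least $q$ cells apart are joined by a word in $V+\mathbb Z^d$.

On windows of bounded length, the oscillation of $\bar v(h\tau)$ tends to zero. For large $N$, Lemma 4 therefore joins lattice jets of size at most $\rho$ by words in $V$ on every window of bounded length $M\ge B_0(\rho+2)$.

**Theorem 3.** *Under Assumption 1, $ch^{2q}\le J_N-\bar J\le Ch^{2q}$ for large $N$. For every $\theta\in(0,1]$, there is $c_\theta>0$ such that, for large $N$,*

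$$\mathcal T_N\big(\bar J+\theta(J_N-\bar J)\big)\ge e^{c_\theta N}.$$

*Proof.* The lower bound on the gap follows from the growth condition and (7), applied on an interval on which $\bar v$ stays away from $V$.

Fix an integer $M\ge B_0(C_0+2)$, and split $[0,N]$ into windows with lengths in $[M,2M)$. Prescribe lattice jets of size at most $C_0$ at their ends, and join them by independent random words as in (6). Every realization is an integer control with $|W|\le C_M$. For one fixed $M$, Lemma 8 gives the upper bound on the gap.

Now consider a cover of size $\mathcal T$ at the stated level. As in the proof of Theorem 1, one of its sets contains a conditional mean with $\int|W|^2\le CN/M+C_M'\log\mathcal T$, where $C$ does not depend on $M$. By Lemma 8,

$$\theta ch^{2q}\le\theta(J_N-\bar J)\le Ch^{2q}\Big(\frac1M+C'_M\frac{\log\mathcal T}N\Big).$$

Choosing $M$ large in terms of $\theta$ proves the claim. □

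The approximation order $h^q$ behind the upper bound on the gap is known from one-bit quantization [4]. For the algorithm, we need nearly optimal controls with bounded jets.

**Lemma 9.** *For every $\theta>0$, there is $R_1$ such that, for large $N$, some integer control satisfies $R_W\le R_1$ on $[0,N]$ and $J\le J_N+\theta h^{2q}$.*

*Proof.* Let $w^*$ and $W^*$ belong to an optimal integer control. By growth and Theorem 3, $\int|W^*|^2\le CN$. Since $w^*$ is uniformly Lipschitz continuous, $\|w^*\|_\infty\to0$. Since the $q$th derivative of $W^*$ is bounded, $R_{W^*}\le C(1+\|W^*\|_{L^2(\text{cell})})$ on each cell.

Fix $\rho\ge C_0$, and call a grid point *bad* if $R_{W^*}>\rho$ there. At most $CN/\rho^2$ points are bad. Given $M$, choose a residue class modulo $M$ that contains at most $CN/(M\rho^2)$ of them. Use $0$, $N$, and the points of this class in $[M,N-M]$ as interfaces.

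At each bad interface, replace the jet by a lattice jet of size at most $C_0$, and rebuild the adjacent windows. To do so, use $\lceil B_0(\rho+2)\rceil$ cells at either end of a window to pass to jets of size at most $C_0$. Fill the rest with windows of bounded length as in the preceding proof. A rebuilt window then satisfies $\int|W|^2\le C_\rho+CM\le C'M$ if $M$ is large in terms of $\rho$. Here and below, $C$ and $C'$ do not depend on $\rho$ or $M$.

For large $N$, at most $CN/\rho^2$ cells are rebuilt. Since $\ell(t,w^*)\ge0$, the value of $\Lambda$ increases by at most $Ch^{2q}/\rho^2$. Moreover, $\|w\|_2\le Ch^q$, and the Cauchy–Schwarz inequality gives $\|w-w^*\|_1\le Ch^q/\rho$. By Lemma 8, $S$ changes by at most $Ch^{2q}(1/\rho+h^q)$. It remains to choose $\rho$ large. All interface jets now have size at most $\rho$, so $R_W\le C(\rho+M)=:R_1$. □

A *piece* on a grid interval consists of an initial lattice jet and a word in $V$ such that $R_W\le R_1$ at all grid points of the interval. Its *cost* is its contribution to $\Lambda$, and its *mean* is the average of $W$. The intervals of level $j$ are those sets $[k2^j,(k+1)2^j]\cap[0,N]$ that have positive length.

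To *thin* a list of pieces with resolution $\delta$ means to group them by their end jets and by the box of side length $\delta$ that contains their mean, and to keep a cheapest piece of each group. Thinning of this kind goes back to approximation schemes for the knapsack problem [13].

---

**Algorithm 1** Hierarchical Time-Domain Decomposition

**Require:** The relaxed solution $(\bar\xi,\bar\eta,\bar\mu)$ and parameters $R_1>0$, $\delta\in(0,1)$.

1. List all pieces on each cell.
2. **for** $j=1,\dots,\lfloor\log_2(\delta N)\rfloor$ **do**, in parallel on all intervals of level $j$: concatenate the pieces from level $j-1$ whose jets agree at the interface, and thin with resolution $\delta/j^2$.
3. Thin the lists of the last level with resolution $\delta$.
4. Form all concatenations on $[0,N]$ with agreeing jets, evaluate $J$ for each, and return the best control $\hat u$.

---

We count arithmetic and rounding steps, evaluations of the relaxed solution, and integrals or simulations over one cell as single operations.

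**Theorem 4.** *Under Assumption 1, for every $\theta>0$, there are $R_1$ and $\delta$ such that, for large $N$, Algorithm 1 uses $O(N)$ operations and returns an integer control with*

$$\bar J+\frac{J(\hat u)-\bar J}{1+\theta}\le J_N\le J(\hat u).$$

*The constant in $O(N)$ depends on the problem and on $\theta$.*

*Proof.* All pieces satisfy $|W|\le C$, where $C$ may now depend on $R_1$. So a list of level $j\geq1$ has $O(j^{2d})$ entries. If pieces are stored by pointers to their halves, Step 2 takes $O(\sum_j(N2^{-j}+1)j^{4d})=O(N)$ operations. After Step 3, at most $2/\delta+1$ lists of bounded length remain. Step 4 thus evaluates $O(1)$ controls.

The mean of a concatenation is a convex combination of the means of its parts. By induction, every piece of level $j$ therefore has a listed counterpart with the same end jets and no larger cost, whose mean differs by at most $\delta\sum_{i\le j}i^{-2}$ in each coordinate. After Step 3, this difference is at most $3\delta$.

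Apply this to the control $w$ from Lemma 9, with a parameter $\theta'$. We find a candidate $\tilde w$ in Step 4 with $\Lambda(\tilde w)\le\Lambda(w)$. The intervals of the last level have duration at most $\delta T$, so $\max_t|\int_0^t(w-\tilde w)|\le C\delta h^q$. Lemma 8 gives

$$J(\hat u)\le J_N+\big(\theta'+C\delta+Ch^q\big)h^{2q}.$$

Choose first $\theta'$ and then $\delta$ small. By Theorem 3, the last term is then at most $\theta(J_N-\bar J)$ for large $N$. Rearranging proves the claim. □

The lower bound in Theorem 4 closes at least the fraction $1/(1+\theta)$ of the gap. By Theorem 3, trees of size $e^{o(N)}$ close only a vanishing fraction.

## 6. Case Studies

**6.1. Fuller's Problem.** Problem (32) of [11] reads

$$\min\ (x_1(1)-0.01)^2+x_2(1)^2+\int_0^1x_1^2\,dt\quad\text{s.t.}\quad\dot x_1=x_2,\quad\dot x_2=1-2u,\quad x(0)=(0.01,0),$$

with $u\in\{0,1\}$. It falls under Theorem 2(b) with $q=2$. We verify that it has a singular arc.

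Steering to the origin during $[0,0.2]$ and back during $[0.8,1]$ costs at most $2.5\cdot10^{-5}$. Hence, the optimal relaxed terminal state lies within $0.005$ of $(0.01,0)$. In Fuller's classical synthesis [20], the origin is reached from $(a,0)$ in time less than $2.72\sqrt a$, and the co-state vanishes on arrival. Every state within $0.005$ of $(0.01,0)$ thus reaches the origin in time less than $0.34$.

Use this synthesis forward from the initial state and backward from the optimal terminal state, and rest at the origin in between. The resulting trajectory satisfies the maximum principle for these fixed endpoints. By strict convexity, it is the relaxed minimizer. So $\bar u=1/2$ on $[0.34,0.66]$, and Theorem 1 gives $\mathcal T_N(J_N-ch^4)\ge e^{cN}$.

The same bound holds for the classical Runge–Kutta discretization used in [11]. Expanding its stages shows that its objective is

$$J+\frac{h^5}{80}\sum_{k=1}^N(1-2u_k)^2 .$$

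This is at most $J+h^4/80$ on $[0,1]^N$, with equality at all binary points. So every cover for this objective is a cover for $J$ with the same tolerance.

In contrast, $(x_1,x_2)$ takes only $O(N^3)$ values at each grid point. Keeping the least accumulated cost for each of them solves the discrete problem exactly in $O(N^4)$ operations.

**6.2. A Problem without Running State Costs.** Problem (31) of [11] has linear dynamics, a convex terminal cost, the modes $0,\dots,4$, and the running cost $0.005u^2$. Up to a common term, $\sigma_j=-j\lambda_2-0.005j^2$. The condition on $\bar\sigma$ in Proposition 1 holds if $\bar\lambda_2$ meets the levels $-0.005(2j+1)$, $j=0,\dots,3$, only with nonzero slope. Convexity then gives

$$J(\alpha)-\bar J\ge c\int_0^1\operatorname{dist}(t,S)\,(1-\langle\alpha,\bar\alpha\rangle)\,dt\ge c'\|\alpha-\bar\alpha\|_1^2 .$$

Under this transversality condition, which we have not checked numerically, the tree size is independent of the grid. Both conclusions agree with the contrast reported in [11]. They are asymptotic and do not predict running times on a given grid.

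## 7. Conclusion

The relaxed solution reveals when a direct discretization is too hard for branch-and-bound. A nondegenerate fractional singular arc forces exponentially many leaves for every choice of convex disjunctions. For the binary problems of Theorem 2, such an arc is the only source of exponential growth. The obstacle lies in the tree, since decomposition in time reaches the same tolerance with polynomial effort, and with linear effort under Assumption 1.

Several cases remain open. We have not treated terminal or state constraints, singular arcs that mix three or more modes with noncommuting vector fields, or relaxations that strengthen the objective at fractional controls. It would also be of interest to extend the linear bound of Theorem 4 to trajectories that combine singular arcs with bang or chattering arcs.
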